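\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\spr}{spr}
\title{A Short Proof of Linear Convergence for\\ Accelerated Distributed Aggregative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a network of agents whose local costs are coupled through an aggregate of all their states. Liu, Chen, Cai, Xu and Chu showed that gradient tracking with heavy ball or Nesterov momentum solves this problem at a linear rate when the total cost is smooth and strongly convex. Their proof uses eight error lemmas, two $4\times4$ comparison matrices and the Jury criterion. We prove both convergence theorems at once from one lemma and the descent inequality. The observation is that momentum and tracking error together form a single perturbation of gradient descent, which is bounded by the steps of the algorithm itself. The resulting condition on the step size and the momentum is one linear inequality. It covers both original parameter regions, allows every momentum in $[0,1)$, and does not involve the strong convexity constant.
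\end{abstract}

\section{Introduction}
In distributed optimization, a group of agents minimizes a sum of private costs by exchanging messages along the edges of a graph. In tasks such as optimal placement and multi-robot coordination, each cost also depends on a quantity that no agent can observe, for example the center of the group. This setting is known as distributed aggregative optimization.

In \cite{LXH}, Li, Xie and Hong formulated the problem and proved that distributed aggregative gradient tracking (DAGT) converges linearly. In \cite{Liu}, Liu et al.\ added heavy ball and Nesterov momentum, obtaining the algorithms DAGT-HB and DAGT-NES. Their main results, Theorems 1 and 2, assert linear convergence. For each algorithm they bound four errors in terms of one another and apply the Jury criterion to the characteristic polynomial of the resulting matrix. Momentum variants over directed graphs were studied in \cite{Chen,Wang}. In \cite{CMN}, a singular perturbation argument was developed for a broad class of algorithms that includes DAGT; it applies when a tuning parameter is sufficiently small.

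The tools used below come from several places. The two tracking recursions in Lemma \ref{lem} are those of \cite{LXH}, and we reprove them. The centralized heavy ball method was analyzed through the decrease of the objective in \cite{ZK,GFJ}. For incremental aggregated gradient methods, the gradient error was bounded by past steps in \cite{GOP}, and such errors were absorbed by an exponentially weighted summation in \cite[Lemma 1]{AFJ}. The latter is the closest precedent for our argument. In \cite{NOS}, exponentially weighted norms of sequences were applied to gradient tracking.

Here we combine these ideas to shorten the analysis of \cite{Liu}. The contributions are the following.
\begin{enumerate}
\item We write both algorithms as gradient descent with a perturbation, and bound the perturbation by the steps alone. The steps never have to be bounded by the distance to the optimizer, so no coupled system of errors arises. The convergence proof needs no comparison matrix, stability test or fixed point lemma.
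\item We obtain linear convergence whenever the step size $\alpha$ and the momentum $\beta$ satisfy $\beta+\alpha(L/2+\Gamma(1))<1$. Here $L$ is the smoothness constant of the objective and $\Gamma(1)$ is an explicit constant describing the trackers.
\item We deduce Theorems 1 and 2 and Corollaries 1 and 2 of \cite{Liu}, with the convergence factor stated there. Those statements need an implicit step size bound and the correction of some misprints; Remark \ref{rem:reading} gives the details.
\end{enumerate}

Section 2 fixes the notation and the assumptions. Section 3 contains the algorithms and the whole convergence proof. Section 4 compares our condition with those of \cite{Liu}, and Section 5 concludes.

\section{Preliminaries And Problem Setup}
\subsection{Basic Notations}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\col$ for the stacking of vectors, $\mathbf 1_N$ for the vector of $N$ ones, and $\spr$ for the spectral radius. Vectors are compared entrywise.

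Given $r\in(0,1)$ and an integer $T\ge0$, we measure a sequence of vectors $a=(a_k)_{k\ge0}$ by
\[
|a|=\Big(\sum_{k=0}^{T}r^{-2k}\|a_k\|^2\Big)^{1/2}.
\]
By the triangle inequality, $\|a_k\|\le\|b_k\|+\|c_k\|$ for all $k$ implies $|a|\le|b|+|c|$. The shifted sequence $a^+=(a_{k+1})_{k\ge0}$ satisfies $r^2|a|^2\le\|a_0\|^2+|a^+|^2$, and hence
\begin{equation}\label{shift}
r|a|\le|a^+|+\|a_0\|.
\end{equation}

\subsection{Graph Theory}
The $N$ agents communicate over a graph with weight matrix $A\in\R^{N\times N}$.

\begin{assumption}
The matrix $A$ is doubly stochastic.
\end{assumption}

Put $\cA=A\otimes I_d$, $\cK=\frac1N\mathbf 1_N\mathbf 1_N^\top\otimes I_d$ and $\rho=\|\cA-\cK\|$. One has $\rho<1$, for instance, when the graph is connected and $A$ is symmetric with positive diagonal. For $z\in\R^{Nd}$, let $\tilde z=z-\cK z$. Since $\cK$ is an orthogonal projection and $\cA\cK=\cK\cA=\cK$, we have $\cA z-\cK z=(\cA-\cK)\tilde z$, and so
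\begin{equation}\label{mix}
\|\tilde z\|\le\|z\|,\qquad
\|\cA z-\cK\cA z\|\le\rho\|\tilde z\|,\qquad
\|\cA z-z\|\le(1+\rho)\|\tilde z\|.
\end{equation}

\subsection{Problem Formulations}
Agent $i$ holds a state $x_i\in\R^{n_i}$ and differentiable maps $f_i:\R^{n_i}\times\R^d\to\R$ and $\phi_i:\R^{n_i}\to\R^d$. With $x=\col(x_1,\dots,x_N)$, the task is to minimize
\[
F(x)=\sum_{i=1}^N f_i\Big(x_i,\frac1N\sum_{j=1}^N\phi_j(x_j)\Big).
\]
For $z=\col(z_1,\dots,z_N)\in\R^{Nd}$, let $f(x,z)=\sum_i f_i(x_i,z_i)$, with partial gradients $\nabla_1f$ and $\nabla_2f$. Let $\phi(x)=\col(\phi_1(x_1),\dots,\phi_N(x_N))$, and let $\nabla\phi(x)$ be its transposed Jacobian. The chain rule gives
\begin{equation}\label{chain}
\nabla F(x)=G(x,\cK\phi(x)),\quad\text{where}\quad
G(x,z)=\nabla_1f(x,z)+\nabla\phi(x)\cK\nabla_2f(x,z).
\end{equation}
The following assumptions are those of \cite{LXH,Liu}.

\begin{assumption}
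The function $F$ is $\mu$-strongly convex with $\mu>0$, its gradient is $L$-Lipschitz, and $\|G(x,z)-G(x',z')\|\le L_1(\|x-x'\|+\|z-z'\|)$.
\end{assumption}

\begin{assumption}
$\|\nabla_2f(x,z)-\nabla_2f(x',z')\|\le L_2(\|x-x'\|+\|z-z'\|)$.
\end{assumption}

\begin{assumption}
$\|\nabla\phi(x)\|\le L_3$ for all $x$; in particular, $\phi$ is $L_3$-Lipschitz.
\end{assumption}

Both papers take $L=L_1$; we allow any valid $L$. By \eqref{chain}, $\ell=L_1(1+L_3)$ is always valid, so $\mu\le\ell$.

Let $x^*$ be the minimizer of $F$. We use three textbook consequences of smoothness and strong convexity \cite[Section 2.1]{Nes}:
\begin{gather}
F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac L2\|x'-x\|^2,\label{descent}\\
2\mu\,(F(x)-F(x^*))\le\|\nabla F(x)\|^2,\qquad
\mu\|x-x^*\|\le\|\nabla F(x)\|.\label{sc}
\end{gather}

\section{DAGT-HB and DAGT-NES}
From now on, the subscript $k$ counts iterations. Fix $\alpha>0$ and $\beta\ge0$. In stacked form, the two algorithms of \cite{Liu} are
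\begin{align}
y_k&=x_k+\sigma(x_k-x_{k-1}),\label{y}\\
x_{k+1}&=x_k+\beta(x_k-x_{k-1})-\alpha g_k,\qquad
g_k=\nabla_1f(y_k,u_k)+\nabla\phi(y_k)s_k,\label{x}\\
u_{k+1}&=\cA u_k+\phi(y_{k+1})-\phi(y_k),\label{u}\\
s_{k+1}&=\cA s_k+\nabla_2f(y_{k+1},u_{k+1})-\nabla_2f(y_k,u_k),\label{s}
\end{align}
where $\sigma=0$ for DAGT-HB and $\sigma=\beta$ for DAGT-NES. The points $x_{-1}$ and $x_0$ are arbitrary, $u_0=\phi(y_0)$, and $s_0=\nabla_2f(y_0,u_0)$. In \cite{Liu}, the momentum of DAGT-NES is called $\gamma$ and $y_0$ is prescribed instead of $x_{-1}$, which is equivalent for $\gamma>0$.

The initial error is
\[
V=\|x_0-x^*\|+\|x_0-x_{-1}\|+\|\tilde u_0\|+\|\tilde s_0\|.
\]
The constants implied by $O(\cdot)$ depend only on $r,\alpha,\beta,\rho$ and the constants in Assumptions 2--4. In particular, they do not depend on $T$.

\subsection{Auxiliary Result}
Define the step $\Delta_k$ and the perturbation $w_k$ by
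\begin{equation}\label{pert}
\Delta_k=y_{k+1}-y_k=-\alpha\nabla F(y_k)+w_k.
\end{equation}
For $r>\rho$, put
\[
q(r)=\frac{\beta}{r}+\alpha\Gamma(r),\qquad
\Gamma(r)=\frac{L_1L_3+L_2L_3(1+L_3)}{r-\rho}+\frac{2L_2L_3^2}{(r-\rho)^2}.
\]
The next lemma says that the trackers act like an additional momentum of size $\alpha\Gamma$.

\begin{lemma}\label{lem}
Under Assumptions 1--4, if $\max\{\rho,\beta\}<r<1$, then both algorithms satisfy
\[
|w|\le q(r)|\Delta|+O(V).
\]
\end{lemma}

\begin{proof}
Let $v_k=x_k-x_{k-1}$. By \eqref{y} and \eqref{x}, $\Delta_k=\beta m_k-\alpha g_k$, where $m=v$ for DAGT-HB and $m=v^+$ for DAGT-NES. Applying $\cK$ to \eqref{u} and \eqref{s} shows by induction that $\cK u_k=\cK\phi(y_k)$ and $\cK s_k=\cK\nabla_2f(y_k,u_k)$. Thus, by \eqref{chain},
\[
g_k-\nabla F(y_k)=G(y_k,u_k)-G(y_k,\cK u_k)+\nabla\phi(y_k)\tilde s_k.
\]
Since $w_k=\beta m_k-\alpha(g_k-\nabla F(y_k))$, it follows that
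\begin{equation}\label{split}
|w|\le\beta|m|+\alpha L_1|\tilde u|+\alpha L_3|\tilde s|.
\end{equation}

\emph{Momentum.} We claim that
\begin{equation}\label{mom}
r|m|\le|\Delta|+V.
\end{equation}
For DAGT-HB, $m^+=\Delta$ and this is \eqref{shift}. For DAGT-NES, \eqref{y} gives $(1+\beta)m=\Delta+\beta v$, and \eqref{shift} gives $r|v|\le|m|+V$. Hence $(1+\beta-\beta/r)|m|\le|\Delta|+V$. The coefficient on the left equals $r+(1-r)(1-\beta/r)\ge r$.

\emph{Tracking.} By \eqref{mix} and \eqref{u}, $\|u_{k+1}-u_k\|\le2\|\tilde u_k\|+L_3\|\Delta_k\|$. Applying $I-\cK$ to \eqref{u} and \eqref{s} and using \eqref{mix} again, we get
\begin{align*}
\|\tilde u_{k+1}\|&\le\rho\|\tilde u_k\|+L_3\|\Delta_k\|,\\
\|\tilde s_{k+1}\|&\le\rho\|\tilde s_k\|+L_2(1+L_3)\|\Delta_k\|+2L_2\|\tilde u_k\|.
\end{align*}
By \eqref{shift}, therefore,
\begin{equation}\label{track}
\begin{aligned}
(r-\rho)|\tilde u|&\le L_3|\Delta|+V,\\
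(r-\rho)|\tilde s|&\le L_2(1+L_3)|\Delta|+2L_2|\tilde u|+V.
\end{aligned}
\end{equation}
The lemma follows from \eqref{split}--\eqref{track}.
\end{proof}

\subsection{Main Result}
It remains to sum the descent inequality along the trajectory.

\begin{theorem}\label{main}
Under Assumptions 1--4, suppose that $\rho<1$ and
\begin{equation}\label{cond}
\beta+\alpha\Big(\frac L2+\Gamma(1)\Big)<1.
\end{equation}
Then there are $r<1$ and $C$, independent of the initial points, such that DAGT-HB and DAGT-NES both satisfy
\[
\|x_k-x^*\|\le CVr^k\qquad(k\ge0).
\]
One can take any $r\in(\rho,1)$ for which, with $q=q(r)$,
\begin{equation}\label{rate}
\theta:=\frac{1-r^2}{\mu\alpha}\le1
\qquad\text{and}\qquad
\delta:=2(1-q)-\alpha L-\theta(1-q)^2>0.
\end{equation}
\end{theorem}

\begin{proof}
As $r\uparrow1$, we have $\theta\to0$ and $\delta\to2(1-q(1))-\alpha L$, which is positive by \eqref{cond}. So \eqref{rate} can be met. Fix any such $r$. Since $\delta>0$, we have $q<1$. Hence $\beta<r$, and Lemma \ref{lem} applies.

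Let $E_k=F(y_k)-F(x^*)\ge0$. By \eqref{sc}, $2\alpha(1-r^2)E_k\le\theta\|\alpha\nabla F(y_k)\|^2$. Combining this with \eqref{descent} and $\alpha\nabla F(y_k)=w_k-\Delta_k$ gives
\begin{align*}
2\alpha(E_{k+1}-r^2E_k)
&\le2\langle w_k-\Delta_k,\Delta_k\rangle+\alpha L\|\Delta_k\|^2+\theta\|w_k-\Delta_k\|^2\\
&=(\alpha L+\theta-2)\|\Delta_k\|^2+2(1-\theta)\langle w_k,\Delta_k\rangle+\theta\|w_k\|^2.
\end{align*}
Multiply by $r^{-2k}$ and sum over $0\le k\le T$. The left side telescopes to $2\alpha(r^{-2T}E_{T+1}-r^2E_0)\ge-2\alpha E_0$. By the Cauchy--Schwarz inequality and Lemma \ref{lem},
\begin{align*}
-2\alpha E_0&\le(\alpha L+\theta-2)|\Delta|^2+2(1-\theta)|w||\Delta|+\theta|w|^2\\
&\le\big[\alpha L+\theta-2+2(1-\theta)q+\theta q^2\big]|\Delta|^2+O(V)|\Delta|+O(V^2).
\end{align*}
The bracket equals $-\delta<0$, and $E_0\le\frac L2\|y_0-x^*\|^2\le\frac L2V^2$. Therefore $|\Delta|=O(V)$.

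Now \eqref{sc} and Lemma \ref{lem} give $\mu\alpha|y-x^*|\le|w-\Delta|=O(V)$. For DAGT-HB, $x=y$. For DAGT-NES, $|x-y|=\beta|v|\le|m|+V=O(V)$ by \eqref{shift} and \eqref{mom}. In both cases
\[
r^{-T}\|x_T-x^*\|\le|x-x^*|=O(V)
\]
for every $T\ge0$.
\end{proof}

\begin{remark}
When $L_3=0$ there is no coupling, and \eqref{cond} becomes the familiar centralized heavy ball range $\alpha<2(1-\beta)/L$; see \cite[Theorem 1]{GFJ}. The network only replaces $L$ by $L+2\Gamma(1)$.
\end{remark}

The objective values converge linearly as well.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, $0\le F(x_k)-F(x^*)\le\frac L2C^2V^2r^{2k}$.
\end{corollary}

\begin{proof}
Apply \eqref{descent} with $x=x^*$ and $x'=x_k$.
\end{proof}

\section{Discussion}
The convergence proof is complete. We now check that \eqref{cond} admits all the parameters admitted in \cite{Liu}. Comparison matrices enter only because the hypotheses of that paper are phrased in terms of them.

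Theorems 1 and 2 of \cite{Liu} assume that the parameters lie in $\bigcap_i\mathcal S_i$ and $\bigcap_i\mathcal T_i$, respectively. These sets express, through the Jury criterion, that $\alpha,\beta>0$ and $\spr(M)<1$. Here $M$ is the coefficient matrix $P$ of their Lemmas 7--10 for DAGT-HB, and the coefficient matrix $Q$ of their Lemmas 12--15 for DAGT-NES. Both matrices act on $t\in\R^4$ by
\[
Mt=\begin{pmatrix}
t_1-\mu\alpha p+W\\
D\\
\rho t_3+L_3D'\\
\rho t_4+2L_2t_3+L_2(1+L_3)D'
\end{pmatrix},
\qquad
\begin{aligned}
p&=t_1+\sigma t_2,\\
W&=\beta t_2+\alpha L_1t_3+\alpha L_3t_4,\\
D&=\alpha\ell p+W,\\
D'&=(1+\sigma)D+\sigma t_2.
\end{aligned}
\]
We use this formula only as the definition of $M$. The following theorem, together with Corollary \ref{cor}, gives Theorems 1 and 2 and Corollaries 1 and 2 of \cite{Liu}.

\begin{theorem}\label{old}
Under Assumptions 1--4, suppose that $\alpha\le1/L$ and $\spr(M)<1$. Then $\rho<1$ and \eqref{cond} holds, so the corresponding algorithm converges linearly to $x^*$. Moreover, one can take $r=(1+\spr(M))/2$ in Theorem \ref{main}.
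\end{theorem}

\begin{proof}
For this $r$, let $\lambda=r^2$, so that $\spr(M)<\lambda<r<1$. The matrix $M$ is nonnegative because $\mu\alpha\le1$. Hence $t=\sum_{j\ge0}\lambda^{-j}M^j\mathbf 1_4$ is positive, and $Mt=\lambda(t-\mathbf 1_4)<\lambda t$. As $D'\ge D>0$, the last three rows give
\[
\lambda t_2>D,\qquad(\lambda-\rho)t_3>L_3D,\qquad
(\lambda-\rho)t_4>L_2(1+L_3)D+2L_2t_3.
\]
Thus $\rho<\lambda$ and $\kappa:=W/D\ge q(\lambda)$. The first row reads
\begin{equation}\label{row1}
W+(1-\lambda)t_1<\mu\alpha p=\frac\mu\ell(D-W).
\end{equation}
Consequently
\begin{equation}\label{small}
\beta+\alpha\Gamma(1)\le q(\lambda)\le\kappa<\frac{\mu}{\mu+\ell}\le\frac12.
\end{equation}
Since $\alpha L/2\le1/2$, this proves \eqref{cond}.

For the stated factor we verify \eqref{rate}. Inserting $t_1\ge p-W$ and $1-\lambda=\theta\mu\alpha$ into \eqref{row1} gives $\lambda W<(1-\theta)\mu\alpha p$. Hence $\theta<1$ and, as $\mu\alpha p\le D-W$, also $\lambda\kappa<(1-\theta)(1-\kappa)$. The function $\xi\mapsto\xi q(\xi)$ is nonincreasing for $\xi>\rho$, so $q=q(r)\le\lambda q(\lambda)/r\le r\kappa$. Using $\kappa<1/2$, we find
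\[
q^2\le\lambda\kappa(1-\kappa)<(1-\theta)(1-\kappa)^2\le(1-\theta)(1-q)^2.
\]
Therefore $\delta=(1-\alpha L)+(1-\theta)(1-q)^2-q^2>0$.
\end{proof}

\begin{remark}
By \eqref{small}, the regions of \cite{Liu} require $\beta<\mu/(\mu+\ell)$, a bound that tends to zero for ill-conditioned problems. Condition \eqref{cond} admits every $\beta<1$, with a step size independent of $\mu$. We do not claim a better convergence factor on the smaller regions. The proofs in \cite{Liu} pass through the factor $\spr(M)+\epsilon$ before concluding with $(1+\spr(M))/2$, and it is this conclusion that Theorem \ref{old} recovers.
\end{remark}

\begin{remark}\label{rem:reading}
Theorem \ref{old} differs from the printed text of \cite{Liu} in two respects. In the examples below, $\phi_i=0$ and we compute with $L_2=L_3=0$. By continuity, the examples persist for small positive $L_2$ and $L_3$.

(a) The bound $\alpha\le1/L$ is used in the proofs of \cite{Liu}, through their Lemma 1, but is omitted from the statements. It cannot simply be dropped. Take $f_1=\frac12x_1^2$, $f_2=\frac32x_2^2$, $\rho=0$ and $\alpha=1$, so that $\mu=1$ and $L_1=3$. At $\beta=0$ the matrix $M$ is nilpotent, so $\spr(M)<1$ for small $\beta>0$. Yet the recursion of the second agent has a characteristic root near $-2$.

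(b) The displayed matrix $P$ has $\alpha L_1L_3$ in entries $(4,1)$ and $(4,3)$, where Lemma 10 of \cite{Liu} has $\alpha L_1L_2$; we follow the lemma. The expanded characteristic polynomials also contain misprints: neither printed cubic coefficient equals minus the trace. We read the Jury conditions as applying to the true characteristic polynomials, which is their stated purpose. With the printed coefficients, Theorem 1 of \cite{Liu} would fail even for $\alpha\le1/L$. Indeed, take $f_i=3x_i^2$, $\mu=L_1=6$, $\rho=\frac14$, $\alpha=\frac1{12}$ and $\beta=1$. The printed polynomial is then $\lambda(\lambda-\frac16)(\lambda-\frac34)^2$, which is stable. But DAGT-HB becomes $x_{k+1}=\frac32x_k-x_{k-1}$, whose nonzero solutions do not converge.
\end{remark}

\section{Conclusion}
DAGT-HB and DAGT-NES are both gradient descent with a perturbation that is bounded, in a weighted norm, by a multiple of the steps. One summation of the descent inequality then proves linear convergence under the condition $\beta+\alpha(L/2+\Gamma(1))<1$. This recovers the two main theorems of \cite{Liu} and extends them to a larger set of parameters. Whether momentum improves the worst-case rate of DAGT on general strongly convex problems is not addressed by this argument.

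\end{document}
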